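# The Maximum Duration of a Vehicle Tour with Stochastic Demand in $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing a hard duration limit under stochastic demand requires computing the longest time that a fixed tour can take, recourse included. Suppose that the integer demands of the $n$ customers range independently over intervals bounded by the vehicle capacity $Q$. Erera, Morales and Savelsbergh solve this adversarial problem in $O(n^4)$ time for non-splittable detour-to-depot recourse, and in pseudopolynomial $O(n^3Q^2)$ time for splittable recourse. We solve both cases with $O(n\log n)$ operations, independently of $Q$. The same bound holds for tours that mix the two kinds of customers, for arbitrary preventive restocking thresholds, and for time windows with fixed service times and a fixed departure time. We prove that the bound is optimal for each of the two original policies in the algebraic computation tree model. On a word RAM, the original non-splittable problem can be solved in $O(n)$ time when $Q$ is polynomially bounded in $n$.

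## 1 Introduction

In the vehicle routing problem with stochastic demand, tours are planned before demands are known. A vehicle that cannot meet the demand of a customer makes a round trip to the depot and then carries on. These detours take time, so a tour that fits into a driver's shift on most days may overrun it on others. Erera et al. (2009) therefore require every tour to respect a duration limit under every demand realization. Testing this requirement is an optimization problem, which they call the *adversarial problem*. It is not trivial, because the largest demands need not cause the longest detours. Their tabu search solves it to check each candidate move.

Their main result, Theorem 1 of that paper, is an $O(n^4)$ algorithm for a tour of $n$ customers whose deliveries cannot be split. When deliveries can be split, their bound is $O(n^3Q^2)$, which is not polynomial in the input size.

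We keep their demand model, in which each demand may be any integer in a given interval and never exceeds $Q$. We prove three results.

1. The adversarial problem can be solved with $O(n\log n)$ additions, subtractions, comparisons and pointer operations for every *threshold policy* (Theorem 1). Such a policy declares each customer splittable or non-splittable, and may restock preventively when the inventory falls below a customer-dependent level. All three policies defined by Erera et al. are of this form. In particular, the splittable problem is strongly polynomial.
2. For non-splittable recourse without preventive restocking or time windows, the problem reduces in linear time on a word RAM to sorting $O(n)$ integers (Theorem 2). This gives $O(n)$ time when $Q\le n^{O(1)}$, and $O(n\log\log n)$ time in general.
3. Algebraic computation trees need $\Omega(n\log n)$ operations for both the splittable and the non-splittable policy, even with integer demands and customers on a line (Theorem 3). For the non-splittable policy this holds even on tours with at most three detours.

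Section 2 reviews earlier work and Section 3 fixes the model. The algorithms are developed in Section 4 and the lower bounds in Section 5. Section 6 treats time windows, and Section 7 concludes.

## 2 Related Literature

The closest work is Erera et al. (2009), whose results we quote from the manuscript of March 2009. They describe where consecutive recourse actions can occur and compute a longest path in a network built from these conditions. They refer to Morales (2006) for other policies; we know that thesis only through their account. We are not aware of an earlier near-linear algorithm for either policy, of a polynomial algorithm for the splittable policy, or of a superlinear lower bound.

Other work on time constraints under stochastic demand is largely probabilistic. Mendoza et al. (2016) and Florio et al. (2021) treat route duration in this way, and De La Vega et al. (2023) study a stochastic program with time windows. Threshold rules for preventive restocking arise when the expected cost of a fixed tour is minimized; see Yee and Golden (1980) and Yang et al. (2000). Zhao and Xiao (2026) give approximation guarantees for the expected cost of fixed-order policies. In robust routing, Subramanyam et al. (2018) evaluate the worst-case *load* of a route for several uncertainty sets, which does not involve recourse.

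Our first algorithm borrows from string processing. Clifford et al. (2019) store piecewise linear functions in balanced trees and apply sliding-window minima lazily, charging the work to segments that collapse. They also combine two functions that cross once, charging the work to discarded segments. Lemmas 2 and 3 and the splittable case of Proposition 2 adapt these techniques to step functions. Non-splittable recourse needs a further argument, because the two functions to be combined are then both nondecreasing and the single-crossing property is lost. We show that such a recourse action reflects part of the value function and turns its drops into rises. A potential that values a drop above a rise then pays for the merge.

The lower bounds rest on the component count of Ben-Or (1983). Its extension to integer inputs is due to Yao (1991); see also Hirsch (1991).

## 3 Stochastic Demand and Duration Constraints

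A vehicle of integer capacity $Q$ leaves the depot full at time 0 and follows the tour $\mathcal T=\{1,\dots,n\}$, where $n\ge2$. Both $0$ and $n+1$ denote the depot. Travel times are $l(i,j)\ge0$, and $c_i=l(i,0)+l(0,i)$ is the duration of a round trip from customer $i$.

We write $[p,q]$ for the set of integers from $p$ to $q$. The set of demand realizations is
$$\mathcal U=[a_1,b_1]\times\dots\times[a_n,b_n],\qquad 0\le a_i\le b_i\le Q,\quad b_i\ge1 .$$
The integers $a_i$ and $b_i$ are the bounds $\underline d(i)$ and $\bar d(i)$ of Erera et al. We put $a_i'=\max\{a_i,1\}$.

Let $L(\mathcal T)$ be the travel time without recourse, and let $\phi(\mathcal T,\mathcal P,d)$ be the additional time caused by policy $\mathcal P$ under realization $d$. The adversarial problem is to compute
$$\Phi(\mathcal T,\mathcal P)=\max_{d\in\mathcal U}\phi(\mathcal T,\mathcal P,d).$$
The tour respects a duration limit $D$ exactly when $L(\mathcal T)+\Phi(\mathcal T,\mathcal P)\le D$.

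Running times count arithmetic operations, comparisons and pointer operations. Theorem 2 also uses the standard word RAM, with words large enough to hold $(n+1)Q$ and sums of $O(n)$ travel times.

## 4 The Adversarial Problem

### 4.1 Threshold recourse

The *load* of the vehicle is $Q$ minus its on-board inventory. It is the amount delivered since the last depot visit.

**Definition 1 (Threshold policy)** A threshold policy declares each customer $i$ splittable or non-splittable and assigns it a threshold $h_i\in[1,Q+1]$, with $h_n=Q+1$. Suppose that the vehicle reaches $i$ with load $z$.

- If $z+d(i)\le Q$, the load after service is $z+d(i)$.
- Otherwise a *failure* occurs at $i$, and the vehicle makes a round trip to the depot. The load after service is $z+d(i)-Q$ if $i$ is splittable, and $d(i)$ if it is not.

If the load after service is less than $h_i$, the vehicle drives directly to $i+1$. Otherwise it drives there by way of the depot and arrives with load 0.

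The policies $\mathcal P^S$ and $\mathcal P^{NS}$ of Erera et al. have $h_i=Q+1$ throughout, with all customers splittable or all non-splittable, respectively. The policy $\mathcal P^{NS-B}$ of their computational study is non-splittable with $h_i=Q$ for $i<n$.

To cover waiting as well, we describe the passage of time by maps. Let $\mathcal M$ be the class of maps
$$t\mapsto\max\{t+\alpha,\beta\},\qquad \alpha\in\mathbb R,\quad \beta\in\mathbb R\cup\{-\infty\},$$
defined in this way for real $t$ and extended by $-\infty\mapsto-\infty$. These maps are nondecreasing, so they commute with maxima. Applying $(\alpha,\beta)$ and then $(\alpha',\beta')$ gives the map $(\alpha+\alpha',\max\{\beta+\alpha',\beta'\})$.

Each customer has four maps in $\mathcal M$. If the vehicle arrives at $i$ at time $t$, service ends at $\sigma_i(t)$ without a failure and at $\rho_i(t)$ with one. If it leaves $i$ at time $t$, it reaches $i+1$ at $\tau_i(t)$ directly and at $\pi_i(t)$ by way of the depot. The problem of Section 3 has
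$$\sigma_i(t)=t,\quad \rho_i(t)=t+c_i,\quad \tau_i(t)=t+l(i,i+1),\quad \pi_i(t)=t+l(i,0)+l(0,i+1).$$

### 4.2 A recursion for the latest times

For $x\in\mathbb Z$, let $f_i(x)$ be the latest time at which the vehicle can arrive at $i$ with load $x$. Let $e_i(x)$ be the latest time at which it can finish serving $i$ with load $x$. Impossible loads, including all those outside $[0,Q]$, have value $-\infty$. Thus $f_1(0)=l(0,1)$ is the only finite value of $f_1$, and the maximum duration of the tour is $\max_x f_{n+1}(x)$.

Fix a customer $i$, and drop the subscript from $a,a',b,h$ and the four maps. Define
$$g(y)=\max_{y-b\le z\le y-a}f_i(z), \tag{1}$$
$$N(x)=\sigma(g(x))\quad\text{for }x\le Q, \tag{2}$$
$$F(x)=\begin{cases}\rho\big(g(Q+x)\big)&\text{for }x\ge1,\text{ if $i$ is splittable},\\ \rho\big(\max_{y\ge Q+1+b-x}g(y)\big)&\text{for }x\in[a',b],\text{ if $i$ is non-splittable}.\end{cases} \tag{3}$$
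Outside the stated ranges, $N$ and $F$ equal $-\infty$.

**Proposition 1** *We have $e_i=\max\{N,F\}$ and*
$$f_{i+1}(x)=\begin{cases}\max\big\{\tau(e_i(0)),\ \pi\big(\max_{y\ge h}e_i(y)\big)\big\}&x=0,\\ \tau(e_i(x))&0<x<h,\\ -\infty&\text{otherwise.}\end{cases} \tag{4}$$

*Proof.* Loads evolve independently of the clock, all time maps are nondecreasing, and earlier demands do not restrict later ones. Hence only the latest time for each load matters.

By (1), $g(y)$ is the latest arrival time at $i$ for which the arrival load $z$ and the demand $d(i)$ sum to $y$. If $y\le Q$, there is no failure and the new load is $y$. This gives $N$. If $y>Q$ and $i$ is splittable, the new load is $y-Q$. This gives the first line of (3).

If $i$ is non-splittable, a failure ends with load $x$ exactly when $d(i)=x$ and $z\ge Q+1-x$. This forces $x\in[a',b]$. For any $Y$, the windows $[y-b,y-a]$ with $y\ge Y$ cover exactly the integers $z\ge Y-b$. Therefore
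$$\max_{z\ge Q+1-x}f_i(z)=\max_{y\ge Q+1+b-x}g(y),$$
which gives the second line of (3). Equation (4) is the threshold rule. $\square$

The next lemma describes how $N$ and $F$ can overlap.

**Lemma 1**

1. *$N(x)=-\infty$ for $x<a$, and $F(x)=-\infty$ for $x\notin[1,b]$. The function $N$ is nondecreasing on $x\le b$.*
2. *If $i$ is splittable, $F$ is nonincreasing on $x\ge a'$.*
3. *If $i$ is non-splittable, $F$ is nondecreasing on $x\le b$. If moreover $a'<x\le b$ and $F(x-1)<F(x)$, then $g(p-1)>g(p)$ for $p=Q+2+b-x\ge Q+2$.*

*Proof.* The function $g$ equals $-\infty$ outside $[a,Q+b]$, which gives the first two claims of part 1. For $y\le b$, the left end of the window in (1) is at most 0. So $g(y)=\max_{z\le y-a}f_i(z)$ there, which is nondecreasing in $y$.

For $y\ge Q+a$, the right end of the window is at least $Q$. So $g(y)=\max_{z\ge y-b}f_i(z)$ there, which is nonincreasing. This proves part 2.

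In part 3, increasing the argument from $x-1$ to $x$ adds the single term $g(p-1)$ to the maximum over $y\ge p$. The maximum cannot fall, and it can rise only if $g(p-1)>g(p)$. $\square$

### 4.3 Solving the adversarial problem

All functions below map $\mathbb Z$ to $\mathbb R\cup\{-\infty\}$ and equal $-\infty$ outside a finite set.

**Definition 2 (Marked list)** A *list* for $f$ is a finite increasing sequence of integers, called *breakpoints*, that contains every $p$ with $f(p-1)\ne f(p)$. Each breakpoint $p$ stores $f(p)$ and one of two marks. The mark *up* is allowed if $f(p-1)\le f(p)$, and the mark *down* is allowed if $f(p-1)\ge f(p)$. The *weight* of the list is the number of up breakpoints plus twice the number of down breakpoints.

Redundant breakpoints are permitted. Because the inequalities are weak, the marks stay valid when a nondecreasing map is applied to all values.

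*Cutting* a list at $x$ produces lists for the restrictions of $f$ to $y<x$ and to $y\ge x$, each extended by $-\infty$. The left list ends with a down breakpoint at $x$, and the right list begins with an up breakpoint at $x$. *Gluing* joins two such lists, possibly from different functions, and replaces the two breakpoints at $x$ by one with a valid mark. Both operations change the total weight by $O(1)$.

A *gap* is the distance from a down breakpoint to the next breakpoint, when that next breakpoint is marked up.

**Lemma 2** *Lists of at most $k\ge2$ breakpoints can be stored in linear space so that each of the following takes $O(\log k)$ time:*

1. *evaluating $f$, finding the breakpoints next to a given point, or finding the maximum of $f$ and a maximizer on an interval;*
2. *inserting or deleting a breakpoint, cutting, or gluing;*
3. *finding a smallest gap;*
4. *adding $s$ to the positions of all up breakpoints, adding $s'$ to those of all down breakpoints, and applying $\psi\in\mathcal M$ to all values, provided that the positions remain in weakly increasing order.*

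*Proof.* Put the breakpoints at the leaves of a 2–3 tree. Search, insertion, deletion, splitting and concatenation each visit $O(\log k)$ nodes (Aho et al. 1974).

Each node keeps a summary of the breakpoints below it. The summary consists of the position and mark of the first and the last, the largest value, and the smallest gap ($+\infty$ if there is none). It can be computed in constant time from the summaries of the children.

An update $(s,s',\psi)$ acts on a summary in constant time. The two positions move according to their marks, $\psi$ is applied to the largest value, and the smallest gap changes by $s-s'$. Two updates also compose in constant time. We therefore apply an update to the root's summary and store it there as pending. Whenever a node is visited, its pending update is first passed to its children. Summaries are recomputed on the way back up.

The queries are answered by descents guided by the summaries. For a maximum on $[p,q]$, we compare $f(p)$ with the summaries of the $O(\log k)$ subtrees that cover the breakpoints in $[p+1,q]$. $\square$

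**Lemma 3** *Let $w\ge0$ be an integer. A list for $f$ with at most $k\ge 2$ breakpoints can be turned into a list for $y\mapsto\max_{0\le j\le w}f(y-j)$ in $O((1+\Delta)\log k)$ time, where $\Delta\ge0$ is the resulting decrease in weight.*

*Proof.* The required operation is the $w$-fold iterate of the one that replaces $f(y)$ by $\max\{f(y-1),f(y)\}$. One iteration changes the value at each down breakpoint $p$ to $f(p-1)$ and changes nothing else. It therefore moves all down breakpoints one unit to the right and preserves the stored values.

Only gaps shrink under this motion. When a gap reaches zero, we *fuse* its two breakpoints into one. The new breakpoint takes the value of the second, and its mark is found by comparison with the preceding value. Pairs that close simultaneously are disjoint and lie at different positions. Every other breakpoint keeps the values on both its sides, so its mark stays valid.

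We now move the down breakpoints in rounds, using Lemma 2. Each round moves them by the smaller of the least gap and the unused part of $w$, and then fuses all closed pairs. Every round except possibly the last contains a fusion. A fusion takes $O(\log k)$ time and replaces weight 3 by weight at most 2. $\square$

We can now process one customer.

**Proposition 2** *There is an absolute constant $C$ with the following property. From a list for $f_i$ of weight $\omega$, one can compute a list for $e_i$ and then one for $f_{i+1}$ so that, for some $\Delta\ge0$, the time is $O((1+\Delta)\log(\omega+2))$ and the final weight is at most $\omega+C-\Delta$.*

*Proof.* It suffices to prove bounds of this form for each of the three steps below and add them. All lists that occur have $O(\omega+1)$ breakpoints.

*Step 1: the demand.* Apply Lemma 3 with $w=b-a$ and translate by $a$. This gives $g$. Cut at $Q+1$ and apply $\sigma$ to the left part, which gives $N$. Call the right part $G$.

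*Step 2, splittable customer.* Translate $G$ by $-Q$ and apply $\rho$, which gives $F$. Call $x\ge a'$ *good* if $N(x)\ge F(x)$. By Lemma 1, there is a $\theta\in[a',b+1]$ such that the good points are exactly those with $x\ge\theta$. Moreover, $e_i$ equals $F$ on $[1,\theta-1]$ and equals $N$ elsewhere.

The point $\theta$ is either $a'$ or a breakpoint of $N$ or $F$. We test the following points:

- $a'$ itself;
- the breakpoints of $N$ above $a'$, from left to right, until one is good or none remain;
- the breakpoints of $F$ above $a'$, from right to left, until one is not good or none remain.

The least good point tested is $\theta$. A constant number of cuts and gluings now assemble $e_i$, and the unused parts are discarded. All but $O(1)$ of the tests were made at breakpoints of $N$ strictly between $a'$ and $\theta$, or at breakpoints of $F$ above $\theta$. All of these breakpoints are discarded, so the loss of weight pays for the tests.

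*Step 2, non-splittable customer.* Let $G$ have $k_u$ up and $k_d$ down breakpoints. Scan them from right to left, keeping a running maximum. By (3), this finds the points $x_1,\dots,x_k\in[a',b]$ at which $F$ strictly rises, and the values $v_j=F(x_j)$. By part 3 of Lemma 1, the points $x_j>a'$ correspond to distinct strict drops of $g$ inside $G$. A strict drop must be marked down. Hence
$$k\le k_d+1. \tag{5}$$
Discard $G$.

Since $F$ is nondecreasing on $x\le b$, we obtain $\max\{N,F\}$ by raising $N$ to at least $v_j$ on $[x_j,b]$, for $j=1,\dots,k$. Cut $N$ at $b+1$ and work on the left list. Its function is nondecreasing on $x\le b$, and each raise preserves this property.

If the current value at $x_j$ is at least $v_j$, the $j$-th raise changes nothing. Otherwise, delete the breakpoints in $[x_j,b]$ whose values are at most $v_j$. By monotonicity they form an initial run of the breakpoints in that interval. Then insert an up breakpoint at $x_j$ with value $v_j$.

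The mark of the next breakpoint remains valid. Either it is the final down breakpoint at $b+1$, with value $-\infty$, or its value exceeds $v_j$. In the latter case it was a strict rise before and still is. After the last raise, glue at $b+1$ to obtain $e_i$.

Suppose that the raises delete $r$ breakpoints in total. The time is $O((1+k_u+k_d+r)\log(\omega+2))$. By (5), the weight changes by at most
$$-(k_u+2k_d)+(k_d+1)-r+O(1)=O(1)-(k_u+k_d+r),$$
as required.

*Step 3: the threshold.* Query $e_i(0)$ and $\max_{y\ge h}e_i(y)$. Cut at $h$, discard the right part, and apply $\tau$ to the left part. Set the value at 0 according to (4), by cutting and gluing at 0 and 1. This takes $O(1)$ list operations and adds $O(1)$ weight. The time to free discarded breakpoints is paid for by their weight. $\square$

**Theorem 1** *For every threshold policy and all time maps in $\mathcal M$, the following can be computed together in $O(n\log n)$ time and $O(n)$ space: the maximum duration of the tour, and the latest arrival and service completion times at every customer. The algorithm is deterministic and strongly polynomial. A realization of maximum duration can be found within the same time bound using $O(n\log n)$ space.*

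*In particular, $\Phi(\mathcal T,\mathcal P^S)$, $\Phi(\mathcal T,\mathcal P^{NS})$ and $\Phi(\mathcal T,\mathcal P^{NS-B})$ can be computed in $O(n\log n)$ time.*

*Proof.* The function $f_1$ has a list of weight 3. Apply Proposition 2 for $i=1,\dots,n$. The weights satisfy $0\le\omega_{i+1}\le\omega_i+C-\Delta_i$. Hence every weight is $O(n)$, and $\sum_i\Delta_i=O(n)$. This proves the time and space bounds. The required times are the maxima of the functions $f_i$ and $e_i$.

The only arithmetic operations are additions, subtractions and comparisons. Positions and pending shifts are integers of absolute value $O(nQ)$. Finite values and map parameters are sums of $O(n)$ input numbers. Thus the algorithm is strongly polynomial.

To recover a realization, record every change to memory and then undo the changes. This presents the lists for $e_n,f_n,e_{n-1},\dots$ in turn. Start from a maximizer of $f_{n+1}$. Given a load $x$ with $f_{i+1}(x)$ finite, $O(1)$ queries to $e_i$ find a load $x'$ whose term attains the value in (4).

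The arrival loads that lead to $x'$ without a failure lie in $[x'-b_i,x'-a_i]$. If $x'$ is in the range stated in (3), those that lead to it with a failure lie in $[Q+x'-b_i,Q+x'-a_i]$ for a splittable customer, and in $[Q+1-x',Q]$ for a non-splittable one. Every attainable load in these intervals can lead to $x'$. At most two interval queries to $f_i$ therefore give an arrival load and a demand $d(i)$ that attain $e_i(x')$. Continuing down to $i=1$ gives the realization. $\square$

**Example:** Take $\mathcal P^{NS}$ with $Q=4$, demand intervals $[2,3],[1,3],[1,2],[2,2]$, and $(c_2,c_3,c_4)=(2,5,6)$. The table shows $e_i(x)$ with the planned travel time subtracted.

| | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|
| $e_1$ | $-\infty$ | 0 | 0 | $-\infty$ |
| $e_2$ | $-\infty$ | 2 | 2 | 0 |
| $e_3$ | 5 | 7 | 2 | 2 |
| $e_4$ | $-\infty$ | 8 | 5 | 7 |

The drop of $e_2$ from load 3 to load 4 reappears as the rise of $e_3$ from load 1 to load 2. The optimum $\Phi=8$ is attained by $d=(2,3,1,2)$, while the largest demands give only 7.

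### 4.4 Solving the adversarial problem for policy $\mathcal P^{NS}$

For $\mathcal P^{NS}$ in the setting of Section 3, balanced trees can be avoided. The network of Erera et al. has a node for each combination of a failure, the preceding failure and the number of failures so far. We use their recourse conditions (their Lemma 4 and Proposition 4), and show that $O(n)$ states suffice and that each state needs only one interval maximum.

Put $a_0=b_0=0$. Write $a(i,k)=\sum_{j=i}^k a_j$ and $b(i,k)=\sum_{j=i}^k b_j$, with empty sums equal to 0. For $i\in[0,n]$ and $q\in[a_i,b_i]$, let $V(i,q)$ be the largest total time of the detours after customer $i$ when the adversary may choose the load on leaving $i$ anywhere in $[q,b_i]$. Then $\Phi(\mathcal T,\mathcal P^{NS})=V(0,0)$. Define
$$\nu(i)=\min\{k\in[i+1,n]: b(i,k)>Q\},\qquad \mu(i,q)=\max\{k\le n: q+a(i+1,k-1)\le Q\},$$
with $\nu(i)=n+1$ if the first set is empty. For $k\in[1,n]$, and for $i$ with $\nu(i)\le n$, put
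$$X_k=c_k+V(k,a'_k),\qquad q_i=\max\{a_{\nu(i)},\,Q+1-b(i,\nu(i)-1)\},\qquad Y_i=c_{\nu(i)}+V(\nu(i),q_i).$$
Since $b(i,\nu(i)-1)\le Q<b(i,\nu(i))$, we have $q_i\in[a'_{\nu(i)},b_{\nu(i)}]$.

**Proposition 3** *If $\nu(i)=n+1$, then $V(i,q)=0$. Otherwise*
$$V(i,q)=\max\Big\{Y_i,\ \max_{\nu(i)<k\le\mu(i,q)}X_k\Big\}, \tag{6}$$
*where an empty maximum is $-\infty$.*

*Proof.* A sum of integer intervals is an integer interval, and demands are nonnegative. So the loads with which the vehicle can reach $k>i$ without a further failure form the interval
$$\big[\,q+a(i+1,k-1),\ \min\{Q,b(i,k-1)\}\,\big].$$
This interval is nonempty exactly when $k\le\mu(i,q)$. The next failure can therefore occur at $k$ with demand $\delta$ exactly when $k\le\mu(i,q)$ and
$$\max\big\{a_k,\ Q+1-\min\{Q,b(i,k-1)\}\big\}\le\delta\le b_k .$$

For $k<\nu(i)$ this range is empty, which settles the case $\nu(i)=n+1$. For $k=\nu(i)$ it is $[q_i,b_k]$, and $k\le\mu(i,q)$ holds because $b(i,k-1)\le Q$. For $k>\nu(i)$ it is $[a'_k,b_k]$, whatever the value of $i$.

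After the failure the load is $\delta$, so the best values for these choices of $k$ are $Y_i$ and $X_k$. A realization with no further failure has value $0\le Y_i$. $\square$

**Theorem 2** *On a word RAM, $\Phi(\mathcal T,\mathcal P^{NS})$ can be computed in $O(n)$ time plus the time to sort $O(n)$ integers from $[0,(n+1)Q]$. Hence it can be computed deterministically in $O(n)$ time if $Q\le n^{O(1)}$, and in $O(n\log\log n)$ time in general.*

*Proof.* Recursion (6) involves only the $O(n)$ pairs $(0,0)$, $(k,a'_k)$ and $(\nu(j),q_j)$. The function $\nu$ is nondecreasing, so prefix sums and one scan give all of these pairs.

For each pair $(i,q)$, the number $\mu(i,q)$ is the largest $k\le n$ with $a(1,k-1)\le Q-q+a(1,i)$. Sort the right-hand sides and merge them with the nondecreasing prefix sums. This gives every required value of $\mu$.

Group the pairs by their first coordinate and evaluate (6) for $i=n,n-1,\dots,0$. When $i$ is reached, $Y_i$ and all $X_k$ with $k>i$ are known. The interval maxima have left end $p=\nu(i)+1$, which never increases.

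Maintain a partition of $[p,n]$ into intervals on which $k\mapsto\max\{X_p,\dots,X_k\}$ is constant, and label each interval with that constant. When $p$ decreases by one, the new singleton $\{p\}$ absorbs the leading intervals whose labels are at most $X_p$. A query reads the label of the interval containing $\mu(i,q)$.

This requires $O(n)$ finds and at most $n$ unions of adjacent intervals. Gabow and Tarjan (1985) perform $m$ union and find operations on $n$ elements in $O(m+n)$ time on a RAM when the unions follow the edges of a tree known in advance. Here that tree is a path.

Finally, radix sort takes $O(n(1+\log Q/\log n))$ time. Han (2004) sorts $O(n)$ word-sized integers deterministically in $O(n\log\log n)$ time. $\square$

## 5 Lower Bounds for the Adversarial Problem

An *algebraic computation tree* has two kinds of internal nodes. One kind applies $+$, $-$, $\times$ or $\div$ to inputs, real constants and earlier results. The other branches on the sign of a result. The height of the tree is its worst-case number of operations. For fixed $n$, the algorithm of Theorem 1 unrolls into such a tree of height $O(n\log n)$. The integer sorting methods of Theorem 2 lie outside this model.

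### 5.1 Integer inputs

We use the following theorem of Ben-Or (1983). A subset of $\mathbb R^k$ defined by any number of polynomial equations and $s$ strict or weak polynomial inequalities, all of degree at most 2, has at most $3^{k+s}$ connected components.

Our trees need only be correct for integer demands. The next lemma handles this by the scaling idea of Yao (1991). We include a proof of the form that we need.

**Lemma 4** *Let $\mathcal B\subset\mathbb R^m$ be a bounded open box. Let $W_1,\dots,W_M$ be pairwise disjoint closed sets, each with an interior point in $\mathcal B$, and let $W$ be their union. Suppose that a tree of height $\kappa$ decides whether $z/K\in W$ for all integer inputs $(K,z)$ with $K\ge1$ and $z/K\in\mathcal B$. Then $M\le2^{O(\kappa+m)}$.*

*Proof.* Carrying numerators and denominators separately removes divisions and multiplies the height by a constant. Every tested quantity is then a polynomial $p(K,z)$. Tests of the zero polynomial can be removed. Regard $p(K,Kx)$ as a polynomial in $K$, and let $K^{k(p)}\hat p(x)$ be its leading term. For each $j$, choose a rational point $x^j\in W_j\cap\mathcal B$ at which none of the finitely many nonzero polynomials $\hat p$ vanishes.

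For a leaf $\lambda$, let $O_\lambda$ be the set of $x\in\mathcal B$ such that, for every test $p$ on the path to $\lambda$, the number $\hat p(x)$ is nonzero and has the sign $s_p$ of the branch taken. This set is open. If $x\in O_\lambda$ is rational, the input $(K,Kx)$ reaches $\lambda$ whenever $K$ is a sufficiently large common denominator of $x$.

It follows that each $x^j$ lies in $O_\lambda$ for some accepting leaf $\lambda$. It also follows that, for an accepting leaf, all rational points of $O_\lambda$ lie in $W$. Since $W$ is closed, $O_\lambda\subseteq W$.

Fix an accepting leaf with $O_\lambda\neq\emptyset$. Choose $\varepsilon>0$ such that $|\hat p(x^j)|>2\varepsilon$ for all $p$ and $j$. Since $\mathcal B$ is bounded, we can fix $K$ so large that $|K^{-k(p)}p(K,Kx)-\hat p(x)|<\varepsilon$ on $\mathcal B$ for all $p$. Let
$$Z=\{x\in\mathcal B:\ s_pK^{-k(p)}p(K,Kx)>\varepsilon\ \text{ for every test $p$ on the path}\}.$$
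Then $Z\subseteq O_\lambda\subseteq W$, and $Z$ contains every $x^j$ that lies in $O_\lambda$. These points belong to different components of $Z$, because the $W_j$ are closed and disjoint.

Introduce one new variable for each arithmetic node on the path. This makes $Z$ homeomorphic to a set in $O(\kappa+m)$ dimensions, defined by equations of degree at most 2 and $O(\kappa+m)$ linear inequalities. By Ben-Or's theorem, $O_\lambda$ contains at most $2^{O(\kappa+m)}$ of the points $x^j$. There are $2^{O(\kappa)}$ leaves. $\square$

### 5.2 Two families of tours

Any nonnegative numbers $c_i$ can be realized by placing customer $i$ on a half-line at distance $c_i/2$ from the depot. We therefore specify only the demand intervals and the *costs* $c_i$. In both families $m\ge3$, the parameters $K,z_1,\dots,z_m$ are positive integers, and every customer satisfies $0<b_i<Q$, as Erera et al. assume.

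**The splittable family.** Let $H=(2m+2)K$, $Q=2H$ and $z_0=K$, and suppose that $K<z_j<H$ for $j\in[1,m]$. The first customer has demand interval $[0,H]$ and cost 0. For $j=1,\dots,m$ there follow three customers with the fixed demands
$$H,\qquad H+z_{j-1}-z_j-K,\qquad K,$$
and with costs $0$, $0$ and $1$.

**Proposition 4** *For this tour, $\Phi(\mathcal T,\mathcal P^S)\le1$ if and only if $|z_i-z_j|\ge K$ for all $1\le i<j\le m$.*

*Proof.* Under $\mathcal P^S$, a failure occurs at a customer exactly when, for some integer $r\ge1$, the cumulative demand is at most $rQ$ before that customer and exceeds $rQ$ after it.

Let $\delta$ be the first demand. The cumulative demand before the $j$-th customer of cost 1 is $\delta+jQ-z_j$. A failure occurs there exactly when
$$\delta-z_j\le(r-j)Q<\delta-z_j+K$$
for some $r\ge1$. Both outer terms have absolute value less than $Q$, so $r=j$. The condition is therefore $\delta\in[z_j-K+1,z_j]$. These intervals lie in $[0,H]$, and $\Phi$ is the largest number of them that share a point. $\square$

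**The non-splittable family.** Let $H=mK$, $Q=(m+1)H$ and $z_{m+1}=0$, and suppose that $0<z_j<H$ for $j\in[1,m]$. The customers are visited in the following order.

| Customers | Demand | Cost |
|---|---|---|
| two initial customers | fixed at $mH$ and $H$ | $0$ |
| $A_j$, for $j=1,\dots,m$ | $[0,\ H+z_{j+1}-z_j]$ | $jH$ |
| $E$ | fixed at $H$ | $0$ |
| $B_j$, for $j=1,\dots,m$ | $[0,H]$ | $(m-j)H+z_j$ |
| $E'$ | fixed at $mH$ | $0$ |
| $C_k$, for $k=m,m-1,\dots,1$ | fixed at $K$ | $H-(k-1)K$ |

**Proposition 5** *Under $\mathcal P^{NS}$, this tour has at most three failures in every realization, and*
$$\Phi(\mathcal T,\mathcal P^{NS})=Q+\max_{1\le j\le m}\,(z_j\bmod K).$$

*Proof.* The initial customers cause no failure and leave load $Q$. Two failures within a group of consecutive customers require the total demand of the group to exceed $Q$. Each of the groups
$$\{A_1,\dots,A_m,E\},\qquad\{B_1,\dots,B_m\},\qquad\{E',C_m,\dots,C_1\}$$
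has total demand at most $Q$, and so contains at most one failure.

The upper demand bounds from $A_j$ through the customer just before $B_j$ sum to
$$(m-j+1)H-z_j+H+(j-1)H=Q-z_j. \tag{7}$$

($\le$) Consider a realization of cost greater than $Q$. A failure among the $A$'s or among the $B$'s costs at most $mH$, and one among the $C$'s costs at most $H$. So there are failures at some $A_j$ and some $B_i$. By (7), $i\ge j$.

These two failures cost $(m+j-i)H+z_i$ together. If $i>j$, this is less than $mH$, and the total is less than $Q$. Hence $i=j$. The two failures then cost $mH+z_j<Q$, so there is also a failure at some $C_k$.

By (7), the failure at $B_j$ requires $d(B_j)>z_j$. There is no failure between $B_j$ and $C_k$, so
$$d(B_j)+mH+(m-k)K\le Q,$$
that is, $d(B_j)\le kK$. Therefore $k-1\ge\lfloor z_j/K\rfloor$. The total cost is $Q+z_j-(k-1)K\le Q+(z_j\bmod K)$.

($\ge$) Fix $j$. Give demand 0 to $A_1,\dots,A_{j-1}$, and the largest demand to every customer from $A_j$ through the one just before $B_j$. Give demand $z_j+1\le H$ to $B_j$, and demand 0 to the later $B$'s.

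Then $A_j$ fails, and by (7) so does $B_j$. The load after $E'$ is $mH+z_j+1\le Q$. The third failure occurs at the $C_k$ with $(k-1)K<z_j+1\le kK$. The total cost is $Q+(z_j\bmod K)$. $\square$

**Theorem 3** *Let $\mathcal P$ be $\mathcal P^S$ or $\mathcal P^{NS}$. Every algebraic computation tree that computes $\Phi(\mathcal T,\mathcal P)$ for tours of $n$ customers has height $\Omega(n\log n)$. This holds even if the tree need only be correct for integer capacities and demand bounds and for customers on a half-line. For $\mathcal P^{NS}$, it holds even on tours with at most three failures in every realization.*

*Proof.* In both families, each datum of the instance can be computed from $(K,z)$ with $O(1)$ operations. A tree for $\Phi$ therefore gives trees for the two tests below, with only a constant-factor increase in height.

For $\mathcal P^S$, test whether $\Phi\le1$. Take $\mathcal B=(1,2m+2)^m$. By Proposition 4, the test decides whether $x=z/K$ lies in one of the $m!$ sets
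$$\{x:\ x_{\gamma(j+1)}-x_{\gamma(j)}\ge1\text{ for all }j<m\},$$
where $\gamma$ ranges over the permutations of $[1,m]$.

For $\mathcal P^{NS}$, test whether $\Phi\le Q+K/2$. Take $\mathcal B=(0,m)^m$. By Proposition 5, the test decides whether $x=z/K$ lies in one of the $m^m$ cubes
$$\{x:\ k_j\le x_j\le k_j+\tfrac12\text{ for all }j\},\qquad k_1,\dots,k_m\in[0,m-1].$$

In each case the sets are closed and disjoint and have interior points in $\mathcal B$. Lemma 4 gives height $\Omega(m\log m)$.

The tours have $3m+1$ and $3m+4$ customers. Other values of $n$ are reached by appending at most two customers of cost 0 to the first family. In the second family, divide the initial demand $mH$ among up to three customers of cost 0, in positive multiples of $H$. $\square$

## 6 Time Windows

Erera et al. close by naming customer time windows as a subject for further work. Theorem 1 provides the feasibility test for a fixed tour.

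Suppose that customer $i$ cannot be attended before time $r_i$ and has a service time $s_i$ that does not depend on its demand. The vehicle leaves the depot at time 0 and waits whenever it is early. Deadlines may be placed on arrivals, on service completions and on the return to the depot.

**Corollary 1** *In this setting, for every threshold policy, one can decide in $O(n\log n)$ time whether all deadlines are met under every $d\in\mathcal U$.*

*Proof.* Take $\sigma_i(t)=\max\{t,r_i\}+s_i$ and $\rho_i(t)=\max\{t,r_i\}+c_i+s_i$. If the demand is revealed on arrival and the detour may overlap the wait, take $\rho_i(t)=\max\{t+c_i,r_i\}+s_i$ instead. All of these maps belong to $\mathcal M$. Compare each deadline with the corresponding latest time from Theorem 1. $\square$

## 7 Conclusion

For interval demands bounded by the vehicle capacity, the adversarial problem has complexity $\Theta(n\log n)$ in the algebraic computation tree model under both detour-to-depot policies. The upper bound persists with preventive restocking thresholds and with time windows and fixed service times.

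The interval assumption is essential. Take an instance of Partition with positive integers $w_1,\dots,w_m<Q$ that sum to $2Q$. Give customer $i<m$ the two possible demands $0$ and $w_i$. Give customer $m$ demand 1 and the only positive cost. Under either $\mathcal P^S$ or $\mathcal P^{NS}$, customer $m$ can fail exactly when some of $w_1,\dots,w_{m-1}$ sum to $Q$. The problem with two-point supports is therefore NP-hard.

We have not studied the algorithms computationally. We also leave open whether the splittable problem can be solved in linear time on a word RAM for polynomially bounded $Q$, and whether a local change to a tour can be evaluated in sublinear time after preprocessing.
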